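# A Short Proof of Asymptotic Normality for Estimated Local Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Smith [1997] stated a central limit theorem for the local Lyapunov exponents of a stationary nonlinear autoregression. The exponents are estimated by local quadratic regression at distinct fixed points, and the singular values involved are assumed distinct and non-zero. We give a short, self-contained proof, and correct one constant in the bias. To their listed assumptions we add a dependence condition and, for kernels of unbounded support, a growth condition. Examples show that the statement is false if either is omitted. Under short-range dependence the remainder in the bias is a non-random $o(h^2)$, where $h$ is the bandwidth. If a remainder $o_p(h^2)$ is allowed, ergodicity and a bounded noise density suffice, with no mixing rate.

## 1 Introduction

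Local Lyapunov exponents (LLEs) measure how quickly nearby trajectories separate over a finite horizon. Wolff [1992] studied their estimation in one dimension, and McCaffrey et al. [1992] used nonparametric regression to estimate the global exponent. Lu and Smith [1997] estimated LLEs in any dimension by local quadratic regression. Their Theorem 4.1 gives the asymptotic bias, covariance and normality of the estimator.

They outline a derivation through three limit theorems: one for the estimated gradients, one for a product of estimated Jacobians, and one for the singular values of a random matrix, cf. Eaton and Tyler [1994]. For proofs they refer to Lu [1994]. The regression theory behind the first of these is developed by Ruppert and Wand [1994] and Lu [1996] for independent data. Masry [1996] and Masry and Fan [1997] treat mixing processes, and Lu [1999] treats martingale errors.

The aim of this paper is to prove the whole result directly. Three devices keep the argument short.

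* A single inequality for time averages deals with all the dependence among the design points.
* The estimator is centred at the *population* least squares fit. The approximation error then has mean exactly zero, and the bias is a deterministic limit.
* The exponents are treated as one smooth function of the gradients, which is differentiated once.

We need no blocking argument, no explicit inverse of the moment matrix, no fourth-order expansion, and no distribution theory for matrix products or singular values. The only limit theorems quoted in the proof are the ergodic theorem and the martingale central limit theorem.

The ingredients have precedents. The martingale treatment of the noise, and the form of condition (v)(b) below, follow Lu [1999]. Centring at a population fit is familiar from White [1980], and the derivative of a simple singular value is classical (Stewart and Sun [1990]). Conditioning kernel sums on the past is used by Wu and Mielniczuk [2002], Laïb and Louani [2010], and Rosa and Nogueira [2016]. The last authors assume that averages of conditional densities converge uniformly; we obtain the uniformity we need by conditioning twice. We have not been able to consult Lu [1994], and our account of Lu [1999] is from memory. The proof relies on neither.

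The printed statement needs some repair. Lu and Smith list only their "main" assumptions, and these are not sufficient. We add a dependence condition (v), and a growth condition (vi) which is automatic for compactly supported kernels. A kernel moment in their bias formula must also be corrected.

Sections 2 and 3 define the exponents and the estimator. Section 4 contains the proof, and Section 5 shows why (v) and (vi) are there.

## 2 The Model and its Local Lyapunov Exponents

Let $\{x_t,\ -\infty<t<\infty\}$ be strictly stationary, with

$$x_{t+1}=m(X_t)+\sigma\epsilon_{t+1},\qquad X_t=(x_t,\dots,x_{t-p+1})^T. \tag{2.1}$$

Here $m:\mathbb R^p\to\mathbb R$ is measurable and the $\epsilon_t$ are i.i.d. with mean 0 and variance 1. Each $\epsilon_{t+1}$ is independent of the $\sigma$-field $\mathcal F_t$ generated by $\{x_s,\ s\le t\}$.

Fix distinct points $X_{(0)},\dots,X_{(\ell-1)}$ in $\mathbb R^p$, and put $\theta_k=\nabla m(X_{(k)})$ and $\theta=(\theta_0,\dots,\theta_{\ell-1})$. The Jacobian of the state space map at $X_{(k)}$ is the companion matrix $G_k$, with first row $\theta_k^T$ and remaining rows $(I_{p-1}\ \ 0)$. Let

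$$J=J(\theta)=G_{\ell-1}\cdots G_0=U\Delta V^T$$

be a singular value decomposition, with singular values $\delta_1\ge\dots\ge\delta_p$. Write $U_j,V_j$ for the columns of $U,V$. The LLEs of order $\ell$ are

$$\lambda_j=\Phi_j(\theta)=\ell^{-1}\log\delta_j,\qquad j=1,\dots,p, \tag{2.2}$$

and we write $\lambda=\Phi(\theta)$ for the vector of these.

Let $g_k$ be the first column of $G_{\ell-1}\cdots G_{k+1}$ and let $H_k=G_{k-1}\cdots G_0$. Empty products equal $I_p$.

## 3 The Local Quadratic Estimator

Given a point $X$, a kernel $K$ and a bandwidth $h$, put $u_t=(X_t-X)/h$. Let $z(u)$ be the vector of all monomials in $u\in\mathbb R^p$ of degree at most two. Let $\Pi$ be the matrix which selects the linear coordinates, so that $\Pi z(u)=u$. Choose $\widehat\beta$ to minimize

$$\sum_{t=0}^{n-1}\{x_{t+1}-z(u_t)^T\beta\}^2K(u_t), \tag{3.1}$$

and set $\widehat{\nabla m}(X)=\Pi\widehat\beta/h$. This is the estimator of Lu and Smith, written in rescaled coordinates. Applying it at each $X_{(k)}$ gives $\widehat\theta$, and the estimated LLEs are $\widehat\lambda=\Phi(\widehat\theta)$. We shall see that $\widehat\lambda$ is well defined with probability tending to one, so its value otherwise does not matter.

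For a scalar, vector or matrix function $\phi$, define the local average

$$A_n\phi=\frac1{nh^p}\sum_{t=0}^{n-1}\phi(u_t).$$

With $S_n=A_n(zz^TK)$, the normal equations for (3.1) are

$$S_n\widehat\beta=\frac1{nh^p}\sum_{t=0}^{n-1}z(u_t)K(u_t)x_{t+1}. \tag{3.2}$$

## 4 Asymptotic Bias and Variance

Throughout, $n\to\infty$, $h\to0$ and $a_n=n^{1/2}h^{1+p/2}\to\infty$. The letter $C$ denotes a constant which may change from line to line. As usual, a kernel is a bounded probability density.

The first four assumptions are those of Lu and Smith, except that they ask for four derivatives in (i).

(i) $m$ has three continuous derivatives near each $X_{(k)}$.

(ii) $X_t$ has a continuous density $f$, and $f(X_{(k)})>0$ for each $k$.

(iii) $\mathrm E|\epsilon_t|^{2+\kappa}<\infty$ for some $\kappa>0$. We may take $\kappa\le2$.

(iv) $K$ is spherically symmetric and $\int u_1^{12}K(u)\,du<\infty$.

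We add two more.

(v) At least one of the following holds:

* (a) $\{x_t\}$ is ergodic and $\sigma\epsilon_t$ has a bounded density;
* (b) for some $j_0\ge1$, the pairs $(X_0,X_j)$ with $j\ge j_0$ have densities $f_j$ satisfying
$$\sup_{y,v}\ \sum_{j\ge j_0}|f_j(y,v)-f(y)f(v)|<\infty.$$

(vi) Either $K$ has compact support, or $f$ is bounded and $|m(y)|\le C(1+|y|^4)$ for all $y$.

Define

$$\mu_k=\int u_1^kK,\qquad \mu_{22}=\int u_1^2u_2^2K,\qquad \nu_2=\int u_1^2K^2,$$

and let $b(X)$ be the vector with $i$th entry

$$\mu_4\,\partial_i^3m(X)+3\mu_{22}\sum_{j\ne i}\partial_i\partial_j^2m(X). \tag{4.1}$$

The sum is absent when $p=1$.

We treat in turn the design, the fit at one point, the noise, and the function $\Phi$.

### 4.1 The Design

**Lemma 4.1** *Under (ii) and (v) there are numbers $\eta_n\to0$ such that, for every measurable $\psi$ making the right side finite,*

$$\mathrm E\left|\frac1n\sum_{t=0}^{n-1}\psi(X_t)-\mathrm E\psi(X_0)\right|\le C\left\{\frac{\mathrm E\psi(X_0)^2}{n}\right\}^{1/2}+\eta_n\int|\psi|. \tag{4.2}$$

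*Neither $C$ nor $\eta_n$ depends on $\psi$. Under (b) we may take $\eta_n=O(n^{-1/2})$.*

*Proof.* Under (b), the variance of the average is at most

$$\frac2n\sum_{j\ge0}|\mathrm{cov}\{\psi(X_0),\psi(X_j)\}|\le\frac2n\left\{j_0\,\mathrm E\psi(X_0)^2+C\Big(\int|\psi|\Big)^2\right\},$$

which gives (4.2).

Under (a), $X_{t+p}$ has a conditional density $q(X_t,\cdot)$ given $\mathcal F_t$. By (2.1) this is a product of $p$ values of the noise density, so $q\le Q$ for some constant $Q$. Put

$$\psi_1(y)=\int q(y,v)\psi(v)\,dv,\qquad \bar q_n(v)=\frac1n\sum_{t=0}^{n-1}q(X_{t-2p},v).$$

Then $|\psi_1|\le Q\int|\psi|$ and $\mathrm E\psi(X_0)=\int f\psi_1$. Conditioning twice gives

$$\mathrm E\{\psi(X_t)\mid\mathcal F_{t-2p}\}=\int q(X_{t-2p},v)\psi_1(v)\,dv.$$

With $d_t=\psi(X_t)-\mathrm E\{\psi(X_t)\mid\mathcal F_{t-2p}\}$, we therefore have

$$\frac1n\sum_t\psi(X_t)-\mathrm E\psi(X_0)=\frac1n\sum_td_t+\int(\bar q_n-f)\psi_1.$$

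The $d_t$ are orthogonal at lags of $2p$ or more, so the first term has second moment at most $4p\,\mathrm E\psi(X_0)^2/n$. The second term has mean absolute value at most $\eta_n\int|\psi|$, where

$$\eta_n=Q\int\mathrm E|\bar q_n(v)-f(v)|\,dv.$$

By stationarity, $\mathrm Eq(X_0,v)=f(v)$ for almost every $v$. For such $v$ the integrand is at most $2f(v)$, and it tends to zero by the ergodic theorem. Hence $\eta_n\to0$ by dominated convergence. ∎

Now let $X$ be one of the $X_{(k)}$. Call a sequence of functions $\phi_n$ *admissible* if, for large $n$,

$$|\phi_n(u)|\le C(1+|u|^6)K(u).$$

By (iv), this bound is both integrable and square integrable. By (ii) and (vi), $f(X+hu)\le C$ wherever $K(u)>0$. Since $\mathrm EA_n\phi_n=\int\phi_n(u)f(X+hu)\,du$, an admissible sequence satisfies

$$\mathrm EA_n\phi_n=O(1),\qquad\text{and}\qquad \mathrm EA_n\phi_n\to f(X)\int\phi\quad\text{if }\phi_n\to\phi\text{ pointwise}. \tag{4.3}$$

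Apply (4.2) to each entry of $\psi(y)=h^{-p}\phi_n((y-X)/h)$, for which $\int|\psi|\le C$ and $\mathrm E|\psi(X_0)|^2\le Ch^{-p}$. This gives

$$A_n\phi_n-\mathrm EA_n\phi_n=O_p\{(nh^p)^{-1/2}+\eta_n\}=o_p(1). \tag{4.4}$$

### 4.2 The Fit at One Point

**Lemma 4.2** *Assume (i)–(vi), and let $X$ be one of the $X_{(k)}$. There are non-random vectors*

$$\theta_n^*(X)=\nabla m(X)+\frac{h^2}{6\mu_2}b(X)+o(h^2)$$

*such that*

$$a_n\{\widehat{\nabla m}(X)-\theta_n^*(X)\}=\frac{\zeta_n(X)}{\mu_2f(X)}+o_p(1)+O_p(a_nh^2\eta_n), \tag{4.5}$$

*where $\zeta_n(X)=(nh^p)^{-1/2}\sum_tu_tK(u_t)\sigma\epsilon_{t+1}$.*

*Proof.* The matrix $S=\int zz^TK$ is positive definite, because a non-zero polynomial vanishes only on a null set. By (4.3) and (4.4), $\mathrm ES_n\to f(X)S$ and $S_n\xrightarrow{p}f(X)S$. In particular, $S_n$ is invertible with probability tending to one. The symmetry of $K$ gives $\Pi S=\int uz^TK=\mu_2\Pi$, so

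$$\Pi S^{-1}=\Pi/\mu_2. \tag{4.6}$$

This is all we need to know about $S^{-1}$.

Write

$$m(X+hu)=z(u)^T\tau_n+h^3\rho_n(u),$$

where the first term is the quadratic Taylor polynomial. Thus $\Pi\tau_n=h\nabla m(X)$, and by (i),

$$\rho_n(u)\to\rho(u)=\tfrac16\sum_{i,j,l}\partial_i\partial_j\partial_lm(X)\,u_iu_ju_l .$$

For large $n$ we have $|\rho_n(u)|\le C(|u|^3+|u|^4)$ wherever $K(u)>0$. This follows from Taylor's theorem when $hu$ lies in a fixed small ball, and from (vi) otherwise. Hence $zK\rho_n$ is admissible, and by (4.3),

$$\gamma_n:=(\mathrm ES_n)^{-1}\mathrm EA_n(zK\rho_n)\to S^{-1}\int zK\rho .$$

The population fit is $\beta_n^*=\tau_n+h^3\gamma_n$, and we set

$$\theta_n^*(X)=\Pi\beta_n^*/h=\nabla m(X)+h^2\Pi\gamma_n.$$

By (4.6), $\Pi\gamma_n\to\mu_2^{-1}\int uK\rho$. Only monomials which are even in every coordinate contribute to this integral, so it equals $b(X)/6$. This proves the expansion of $\theta_n^*(X)$.

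Put $\tilde\rho_n=\rho_n-z^T\gamma_n$. Then

$$x_{t+1}=z(u_t)^T\beta_n^*+h^3\tilde\rho_n(u_t)+\sigma\epsilon_{t+1}.$$

Substituting in (3.2) gives the exact identity

$$(nh^p)^{1/2}S_n(\widehat\beta-\beta_n^*)=a_nh^2A_n(zK\tilde\rho_n)+\xi_n, \tag{4.7}$$

where $\xi_n=(nh^p)^{-1/2}\sum_tz(u_t)K(u_t)\sigma\epsilon_{t+1}$.

The sequence $zK\tilde\rho_n$ is admissible, and $\mathrm EA_n(zK\tilde\rho_n)=0$ by the choice of $\gamma_n$. By (4.4), the first term on the right of (4.7) is therefore $O_p(h^3+a_nh^2\eta_n)$. The summands of $\xi_n$ are orthogonal, so

$$\mathrm E|\xi_n|^2=\sigma^2\mathrm EA_n(|z|^2K^2)=O(1).$$

Finally, multiply (4.7) by $\Pi S_n^{-1}=\Pi/\{\mu_2f(X)\}+o_p(1)$. Since $\Pi\xi_n=\zeta_n(X)$, the result is (4.5). ∎

### 4.3 The Noise

We use the martingale central limit theorem in the following form (Hall and Heyde [1980], Corollary 3.1). Let $Y_{nt}$, $0\le t<n$, be $\mathcal F_{t+1}$-measurable with $\mathrm E(Y_{nt}\mid\mathcal F_t)=0$. Suppose that $\sum_t\mathrm E|Y_{nt}|^{2+\kappa}\to0$, and that $\sum_t\mathrm E(Y_{nt}^2\mid\mathcal F_t)$ tends in probability to a constant $s^2$. Then $\sum_tY_{nt}\xrightarrow{d}\mathcal N(0,s^2)$.

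**Lemma 4.3** *Under (i)–(vi), the vectors $\zeta_n(X_{(k)})$, $0\le k<\ell$, converge jointly in distribution to independent $\mathcal N(0,\sigma^2\nu_2f(X_{(k)})I_p)$ vectors.*

*Proof.* Fix $v_0,\dots,v_{\ell-1}\in\mathbb R^p$ and put $u_{kt}=(X_t-X_{(k)})/h$. Then

$$\sum_kv_k^T\zeta_n(X_{(k)})=\sum_tw_t\sigma\epsilon_{t+1},\qquad w_t=(nh^p)^{-1/2}\sum_kv_k^Tu_{kt}K(u_{kt}),$$

and $w_t$ is $\mathcal F_t$-measurable. The function $|uK|^{2+\kappa}$ is admissible, so (iii) and (4.3) give

$$\sum_t\mathrm E|w_t\sigma\epsilon_{t+1}|^{2+\kappa}=O\{(nh^p)^{-\kappa/2}\}\to0 .$$

The sum of the conditional variances is $\sigma^2\sum_tw_t^2$. Expand the square. By (4.3) and (4.4), the terms involving a single point tend in probability to $\sigma^2\nu_2\sum_kf(X_{(k)})|v_k|^2$.

For $k\ne l$, let $d=|X_{(k)}-X_{(l)}|>0$. Then $(1+|u_{kt}|)(1+|u_{lt}|)\ge d/h$. With $F(u)=(1+|u|)|u|K(u)$, it follows that

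$$|u_{kt}|K(u_{kt})\,|u_{lt}|K(u_{lt})\le\frac hd\,F(u_{kt})F(u_{lt})\le\frac hd\,\{F(u_{kt})^2+F(u_{lt})^2\}.$$

Since $F^2$ is admissible, the cross terms contribute $O_p(h)$. The martingale central limit theorem and the Cramér–Wold device complete the proof. ∎

### 4.4 The Exponents

Suppose now that $\delta_1>\dots>\delta_p>0$. We show that $\Phi$ is continuously differentiable near $\theta$, and find its derivative.

For $\theta'$ near $\theta$, write $V^TJ(\theta')^TJ(\theta')V=\Delta^2+D$. The squared singular values of $J(\theta')$ are the roots $s$ of $\det(\Delta^2+D-sI)$. Apart from the product of the diagonal entries, every term of this determinant contains at least two off-diagonal entries of $D$. Its differential at $(s,D)=(\delta_j^2,0)$ is therefore

$$(dD_{jj}-ds)\prod_{i\ne j}(\delta_i^2-\delta_j^2).$$

By the implicit function theorem, there is a continuously differentiable root $s_j$ near each $\delta_j^2$. These $p$ roots stay positive and keep their order. At $\theta$,

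$$ds_j=dD_{jj}=2\delta_jU_j^T(dJ)V_j.$$

Only the first row of each $G_k$ varies, so the product rule gives $dJ=\sum_kg_k\,d\theta_k^T\,H_k$. Since $\Phi_j=(2\ell)^{-1}\log s_j$, we obtain

$$d\Phi_j=\sum_{k=0}^{\ell-1}c_{jk}^T\,d\theta_k,\qquad c_{jk}=\frac{U_j^Tg_k}{\ell\delta_j}\,H_kV_j. \tag{4.8}$$

We can now put the pieces together.

**Theorem 4.4** *Assume (i)–(vi). Let the fixed points $X_{(0)},\dots,X_{(\ell-1)}$ be distinct, and let $J$ have $p$ distinct non-zero singular values. If $h\to0$ and $nh^{p+2}\to\infty$, then*

$$n^{1/2}h^{1+p/2}\{\widehat\lambda-\lambda-h^2B-r_n\}\xrightarrow{d}\mathcal N(0,\Sigma), \tag{4.9}$$

*where $r_n=o_p(h^2)$ and*

$$B_j=\frac1{6\mu_2\ell\delta_j}\sum_{k=0}^{\ell-1}(U_j^Tg_k)\,b(X_{(k)})^TH_kV_j,$$

$$\Sigma_{ij}=\frac{\sigma^2\nu_2}{\ell^2\mu_2^2\delta_i\delta_j}\sum_{k=0}^{\ell-1}\frac{(U_i^Tg_k)(U_j^Tg_k)\,V_i^TH_k^TH_kV_j}{f(X_{(k)})}.$$

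*Under (v)(b), $r_n$ can be taken to be a non-random sequence of order $o(h^2)$. Under either part of (v), we can take $r_n=0$ if $nh^{p+6}=O(1)$.*

*Proof.* Stack the vectors $\theta_n^*(X_{(k)})$ into $\theta_n^*$, and the vectors $\zeta_n(X_{(k)})/\{\mu_2f(X_{(k)})\}$ into $Z_n$. Let $\Phi'$ be the derivative (4.8). The expansion of $\theta_n^*$ in Lemma 4.2 gives

$$\Phi(\theta_n^*)=\lambda+h^2B+r_n^*,$$

with $r_n^*$ non-random and $o(h^2)$.

By (4.5), $\widehat\theta$ tends to $\theta$ in probability, and $\theta_n^*\to\theta$. Continuous differentiability then gives

$$\widehat\lambda-\Phi(\theta_n^*)=\{\Phi'+o_p(1)\}(\widehat\theta-\theta_n^*).$$

Substituting (4.5),

$$a_n\{\widehat\lambda-\lambda-h^2B-r_n^*\}=\Phi'Z_n+o_p(1)+R_n,\qquad R_n=O_p(a_nh^2\eta_n).$$

By Lemma 4.3, $\Phi'Z_n$ is asymptotically normal with mean zero and covariances

$$\frac{\sigma^2\nu_2}{\mu_2^2}\sum_k\frac{c_{ik}^Tc_{jk}}{f(X_{(k)})}=\Sigma_{ij}.$$

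This proves (4.9) with $r_n=r_n^*+R_n/a_n=o_p(h^2)$.

Under (b), $a_nh^2\eta_n=O(h^{3+p/2})\to0$, so $r_n=r_n^*$ will do. If $nh^{p+6}=O(1)$, then $a_nh^2=O(1)$, so $a_nr_n=o_p(1)$ and $r_n$ may be dropped. ∎

These are formulae (4.8) and (4.9) of Lu and Smith, with two corrections. First, their product defining $g_k$ starts at $G_\ell$, where $G_{\ell-1}$ is meant. Second, their version of (4.1) has $\mu_2^2$ in place of $\mu_{22}$. This makes no difference when $p=1$ or when $K$ is Gaussian. For the kernel proportional to $(1-|u|^2)_+$, however,

$$\mu_2^2=\frac1{(p+4)^2},\qquad \mu_{22}=\frac1{(p+4)(p+6)}.$$

Condition (v) was used only through (4.2). The theorem therefore holds for any process satisfying (4.2) and the other assumptions, even with $\sigma=0$, which (v) itself excludes. For instance, if the maximal correlations between $X_0$ and $X_j$ are summable, the first display in the proof of Lemma 4.1 gives (4.2) with $\eta_n=0$. The remainder is then again non-random.

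## 5 Two Examples

The examples are not needed for the proof. They show that neither (v) nor (vi) can simply be omitted. In both, $p=\ell=\sigma=1$ and $h=n^{-1/7}$, the rate which balances bias and variance.

**Ergodicity alone is not enough.** For a related negative result on density estimation, see Györfi and Lugosi [1992].

Let $\langle y\rangle$ denote the fractional part of $y$, and let $\Psi(y)=3y^2-2y^3$ on $[0,1)$. Choose an irrational $\alpha$ which lies within $N^{-16}$ of a fraction with denominator $N$, for infinitely many $N$. Put

$$m(y)=\Psi^{-1}\big(\langle\Psi(\langle y\rangle)+\alpha\rangle\big),$$

and let $\epsilon_t=\pm1$ with equal probabilities. Take $s_0$ uniform on $[0,1)$ and independent of the noise, and set $s_t=\langle s_0+t\alpha\rangle$. Then $x_t=\Psi^{-1}(s_t)+\epsilon_t$ is a stationary ergodic solution of (2.1).

Its density is $\Psi'(\langle y\rangle)/2$ on $[-1,0)\cup[1,2)$ and zero elsewhere, and so is continuous. At $X=3/2$ the density is positive, $m$ is smooth, and $m'\ne0$. If $K$ is a symmetric kernel supported in $[-1,1]$, every hypothesis except (v) holds.

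Take $n=N^{14}$, so that $h=N^{-2}$. Modulo 1, each $s_t$ with $0\le t<n$ is within $N^{-2}$ of one of the $N$ points $s_0+j/N$. On the other hand, $|x_t-3/2|\le h$ forces $|s_t-1/2|\le\frac32N^{-2}$. The probability that any observation receives positive weight is thus at most $5/N$. Along this subsequence, the estimator is undefined with probability tending to one.

**Local smoothness is not enough for a kernel of unbounded support.** Take standard normal noise, $X=0$, and $K(u)\propto(1+u^2)^{-7}$. Let $m(y)=\sin y+s(y)$. Here $s$ is odd, equals $e^{1/(y-1)}$ on $(1,2)$, and vanishes elsewhere on $[0,\infty)$.

From any state, the chain moves outside the set $\{1<|y|<2\}$ with probability at least $1/5$, and outside that set $|m|\le1$. Doeblin's condition therefore holds in two steps. So there is a unique stationary law, and the transition probabilities converge to it geometrically in total variation, uniformly in the starting point. Its density $f$ is even, positive, bounded and continuous. Since the one-step density is bounded, (v)(b) follows. Only the growth bound in (vi) fails.

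The estimator is linear in the responses. Those of the form $\sin X_t+\epsilon_{t+1}$ contribute $1+o_p(1)$ to $\widehat{\nabla m}(0)$, by the proof of Lemma 4.2. The rest is

$$\frac1{nh^2}\sum_t\Pi S_n^{-1}z(u_t)\,K(u_t)\,s(X_t). \tag{5.1}$$

Since $f$ is even, the entries of $\mathrm ES_n$ which link $u$ to $1$ and $u^2$ vanish. By (4.4), $S_n-\mathrm ES_n=O_p(n^{-3/7})=o_p(h)$. Hence, uniformly over $1<|X_t|<2$,

$$\Pi S_n^{-1}z(u_t)=\frac{u_t}{\mu_2f(0)}\{1+o_p(1)\}.$$

With probability tending to one, therefore, no term of (5.1) is negative.

Now apply (4.2) to the indicator of $(1,1+n^{-1/2})$. With probability tending to one, some $X_t$ falls in this interval, and its contribution to (5.1) exceeds $n^{-3}e^{\sqrt n}$. Thus $\widehat\lambda\to\infty$ in probability, whereas $\lambda=0$.

## 6 Summary and Conclusions

With (v) and (vi) made explicit and the bias constant corrected, the theorem of Lu and Smith follows from the inequality (4.2), the identity (4.7) and the derivative (4.8). Under short-range dependence it holds for their whole range of bandwidths, with a non-random remainder.

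For ergodic processes with a bounded noise density, no rate of mixing is needed. In that case we have proved only that the remainder is $o_p(h^2)$, but it disappears altogether at the optimal rate $h\asymp n^{-1/(p+6)}$. As in the original statement, the evaluation points are fixed, and repeated singular values are not covered.

## References

Eaton, M. L. and Tyler, D. E. [1994] *The asymptotic distribution of singular values with applications to canonical correlations and correspondence analysis*, J. Multivariate Analysis **50**, 238–264.

Györfi, L. and Lugosi, G. [1992] *Kernel density estimation from ergodic sample is not universally consistent*, Comput. Statist. Data Anal. **14**, 437–442.

Hall, P. and Heyde, C. C. [1980] *Martingale Limit Theory and Its Application*, Academic Press, New York.

Laïb, N. and Louani, D. [2010] *Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties*, J. Multivariate Analysis **101**, 2266–2281.

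Lu, Z.-Q. [1994] *Statistical estimation of local Lyapunov exponents: Towards characterizing predictability in nonlinear systems*, Preprint, University of North Carolina at Chapel Hill.

Lu, Z.-Q. [1996] *Multivariate locally weighted polynomial fitting and partial derivative estimation*, J. Multivariate Analysis **59**, 187–205.

Lu, Z.-Q. [1999] *Multivariate local polynomial fitting for martingale nonlinear regression models*, Ann. Inst. Statist. Math. **51**, 691–706.

Lu, Z.-Q. and Smith, R. L. [1997] *Estimating local Lyapunov exponents*, Fields Institute Communications **11**.

Masry, E. [1996] *Multivariate regression estimation: local polynomial fitting for time series*, Stochastic Process. Appl. **65**, 81–101.

Masry, E. and Fan, J. [1997] *Local polynomial estimation of regression functions for mixing processes*, Scand. J. Statist. **24**, 165–179.

McCaffrey, D., Ellner, S., Gallant, A. R. and Nychka, D. [1992] *Estimating the Lyapunov exponent of a chaotic system with nonparametric regression*, J. Amer. Statist. Assoc. **87**, 682–695.

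Rosa, A. C. and Nogueira, M. E. [2016] *Nonparametric estimation of a regression function using the gamma kernel method in ergodic processes*, arXiv:1605.07520.

Ruppert, D. and Wand, M. [1994] *Multivariate locally weighted least squares regression*, Ann. Statist. **22**, 1346–1370.

Stewart, G. W. and Sun, J.-G. [1990] *Matrix Perturbation Theory*, Academic Press, Boston.

White, H. [1980] *Using least squares to approximate unknown regression functions*, Internat. Econom. Rev. **21**, 149–170.

Wolff, R. C. L. [1992] *Local Lyapunov exponents: Looking closely at chaos*, J. R. Statist. Soc. B **54**, 353–371.

Wu, W. B. and Mielniczuk, J. [2002] *Kernel density estimation for linear processes*, Ann. Statist. **30**, 1441–1459.
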